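# The Minimax Regret of Adaptive Linear-Quadratic Regulation under Adversarial Disturbances

Claude

*Autonomous unpublished manuscript*

***Abstract*— An unknown and possibly unstable ARMAX plant, with single or multiple outputs, is regulated for $T$ rounds under arbitrary disturbances of known maximal size. The cost is a fixed quadratic with a terminal penalty. The oracle is the best linear controller in hindsight, of any order, whose closed loop obeys a fixed and sufficiently generous exponential decay bound. We determine the minimax regret, up to factors independent of $T$, for every known compact set of stabilizable plants without invariant zeros on the unit circle, provided that advance notice of a disturbance is useful for one of them. It is $\ln^2T+\sup\min\{T\varepsilon^2,\delta^{-2}\}$. The supremum runs over pairs of plants, $\delta$ is the distance between their impulse responses, and $\varepsilon$ is the gap between their inner factors. On convex sets the regret therefore has order $\ln^2T$ if the inner factor is known and $\sqrt T$ otherwise. In particular, minimum variance regulation over a compact set of square minimum-phase plants with a common delay has regret of order $\ln^2T$, with no statistical assumption on the noise.**

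## I. Introduction

Let $\Theta$ be a known compact set of plants $\theta=(A,B)$ of the form

$$A(z)y=B(z)u+w,\qquad \|w_t\|\le1. \tag{1}$$

Here $z$ is the lag operator, $y_t\in\mathbb R^m$, $u_t\in\mathbb R^k$, and all signals vanish for $t<0$. The matrix polynomials have degree at most $d$, with $A(0)=I$ and $B(0)=0$. Since $w$ is arbitrary, (1) includes ARMAX systems with bounded innovations and, for $d=1$, fully observed state-space systems. The task is to choose $u_t$ from $y_0,\dots,y_t$ without knowing $\theta$.

Write $x=(y,u)$ and $R=R_\theta=[A,\,-B]$, so that (1) reads $Rx=w$. For a known matrix $L$, the cost is

$$J(x)=\sum_{t=0}^{T-1}\|Lx_t\|^2+\sum_{t=T-d}^{T-1}\|x_t\|^2. \tag{2}$$

The terminal penalty prevents a regulator from profiting by cancelling unstable zeros with exponentially growing inputs.

A linear time-invariant controller of any order produces $x=Sw$ for a power series $S=\sum_jS_jz^j$ with $R_\theta S=I$. Fix $K$ and $\rho<1$, and let $\mathcal S_\theta$ consist of all such $S$ with $\|S_j\|\le K\rho^j$. The **regret** and its minimax value are

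$$\mathrm{Reg}_T=J(x)-\inf_{S\in\mathcal S_\theta}J(Sw),\qquad \mathcal R_T=\inf_{\text{regulators}}\ \sup_{\theta\in\Theta,\;w}\mathbb E\,\mathrm{Reg}_T. \tag{3}$$

Regulators may be nonlinear and randomized. The oracle is charged for its own closed-loop trajectory.

Jin and Spanos [1] studied a Bayesian regression forecaster, BRIEF, for single and multiple time series with adversarial inputs. They proposed carrying its logarithmic guarantee over to adaptive and robust control. This paper determines when a guarantee of that kind survives in closed loop.

With stochastic noise, logarithmic regret for minimum variance self-tuning regulators [2] is classical [3], [4]. General linear-quadratic regulation (LQR) costs $\sqrt T$ [5], [6], and Ziemann and Sandberg [7] trace this to uninformative optimal policies. Polylogarithmic regret returns when one system matrix is known, subject to a nondegeneracy condition [6], and in certain degenerate problems [8].

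Regret under adversarial disturbances was studied in [9], [10]. For a known plant, Foster and Simchowitz [11] obtained $O(\ln^3T)$. The closest work is that of Simchowitz [12]. Given a stabilizing controller and strongly convex costs, which may vary in time, he obtains polylogarithmic regret for a known plant and $\tilde O(\sqrt T)$ for an unknown one. Chen and Hazan [13] dispense with the stabilizing controller by probing with large inputs. A recent summary of this picture appears in [14].

In [12], a model error of size $\delta$ costs $T\delta^2$, up to logarithms. We show that for the cost (2) only the error in the *inner factor* of the plant has to be paid for at this rate. The remaining error can be absorbed into an online regression. Matching lower bounds then give the order of $\mathcal R_T$ for every compact $\Theta$ satisfying assumptions A1–A3 below. To our knowledge, both this characterization and its minimum-phase special case are new. We do not track the dependence of constants on dimension or conditioning.

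Section II-A states the result, Sections II-B and II-C construct the regulator, and Section II-D proves the bounds. Section III evaluates them for standard control problems, and Section IV concludes.

## II. Methodology

Signals are identified with power series in $z$, and matrix power series act by convolution. We write $\|x\|_T^2=\sum_{t<T}\|x_t\|^2$, with inner product $\langle\cdot,\cdot\rangle_T$, and $\|\cdot\|_2$ for the $\ell^2$ norm. The bilinear form of $J$ is $\langle\cdot,\cdot\rangle_J$. Projections act on matrix series column by column, and $\iota_i$ is the $i$-th unit vector.

The positive constants $c,C$ may change from line to line. They depend only on $\Theta$ and $L$, and in the upper bound also on $K$ and $\rho$. Throughout, $T$ exceeds such a constant.

### A. Two Distances between Plants

Every $\theta\in\Theta$ is assumed to satisfy the usual conditions of $H_2$ control.

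* **A1 (stabilizability).** $R_\theta(z)$ has full row rank for $|z|\le1$.
* **A2 (no invariant zeros on the circle).** $\begin{bmatrix}R_\theta(z)\\L\end{bmatrix}$ has full column rank for $|z|=1$.

One lower bound needs a further condition, which excludes trivial problems such as $B=0$.

* **A3 (preview is useful).** For some $\theta\in\Theta$ and $f\in\mathbb R^m$, the value $\min\{\|Lx\|_2^2:x\in\ell^2,\ R_\theta x=z^if\}$ is smaller for some $i\ge1$ than for $i=0$.

Proposition 1 shows that A3 holds for the standard costs as soon as some $B\ne0$.

The first distance measures how easily two plants can be told apart. With $P=A^{-1}B=\sum_jP_jz^j$, put

$$\delta(\theta,\theta')=\max_{j\le2md}\|P_j-P'_j\|.$$

The second measures how differently they can act on the cost. By A2, compactness and Parseval's identity,

$$\|x\|_2^2\le C\big(\|R_\theta x\|_2^2+\|Lx\|_2^2\big)\qquad(x\in\ell^2). \tag{4}$$

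Hence $\mathcal V_\theta=\{Lx:x\in\ell^2,\ R_\theta x=0\}$ is a closed subspace. It is the range of the inner factor of the plant, constructed in Lemma 2. Let $\Pi_\theta$ be the orthogonal projection onto it, and define

$$\varepsilon(\theta,\theta')=\|\Pi_\theta-\Pi_{\theta'}\|,\qquad \Phi_T=\sup_{\theta,\theta'\in\Theta}\min\Big\{T\varepsilon(\theta,\theta')^2,\ \frac1{\delta(\theta,\theta')^2}\Big\},$$

with $1/0=\infty$. Note that $\Phi_T\le T$.

**Theorem 1 (Minimax regret):** Let $\Theta$ be compact and satisfy A1–A3. There are $K_0$ and $\rho_0<1$ such that, for all $K\ge K_0$ and $\rho\in[\rho_0,1)$,

$$c\,(\ln^2T+\Phi_T)\le\mathcal R_T\le C\,(\ln^2T+\Phi_T).$$

*Proof:* Combine Theorems 2, 3 and 4 below. ∎

*Remarks:* For a given pair of plants, the regulator either pays $\delta^{-2}$ to distinguish them or pays $\varepsilon^2$ per round for not doing so. Thus $\Phi_T$ resembles the modulus of continuity of Donoho and Liu [15]. When $L=I$, $\varepsilon$ is the gap metric of robust control [16].

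### B. Closed-Loop Coordinates

The series $\det A\,\det A'\,(P-P')$ is a polynomial of degree at most $2md$. Consequently, for each fixed $n$ and each column $i$,

$$\max_{j\le n}\|(P_j-P_j')\iota_i\|\le C_n\max_{j\le2md}\|(P_j-P_j')\iota_i\|. \tag{5}$$

In particular, $\delta=0$ implies $P=P'$.

**Lemma 1 (Cells):** There are $r>0$ and finitely many compact subsets of $\Theta$, called cells, with the following properties. Every subset of $\Theta$ of $\delta$-diameter at most $r$ lies in a cell. Each cell has a $k\times(m+k)$ matrix polynomial $N$, with the $u$-block of $N(0)$ equal to $I$, such that $\begin{bmatrix}R_\theta\\N\end{bmatrix}$ is invertible on $|z|\le1$ for every $\theta$ in the cell.

*Proof:* Fix $\theta_0$. By the Smith form [17], $R_{\theta_0}$ is a square matrix polynomial times the first $m$ rows of a unimodular matrix. By A1, the square factor is invertible on the closed disc. Take the remaining rows as $N$. Since $R(0)=[I,0]$, the $u$-block of $N(0)$ is invertible and can be normalized.

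The set $\mathcal O$ of plants for which this $N$ works is open in $\Theta$. Let $G$ denote the last $k$ columns of the inverse matrix for $\theta_0$. If $\delta(\theta,\theta_0)=0$, then $R_\theta G=0$. By A1, $\ker R_\theta(z)$ then equals the range of $G(z)$ on the closed disc, and $N(z)$ is injective on that range. So $\theta\in\mathcal O$.

By compactness, $\{\theta:\delta(\theta,\theta_0)\le2r_0\}\subset\mathcal O$ for some $r_0>0$. Cover $\Theta$ by finitely many sets $\{\delta(\cdot,\theta_0)<r_0\}$. Take the closed sets of doubled radius as cells, and the least $r_0$ as $r$. ∎

For a plant in a cell, define $[X,\,G]=\begin{bmatrix}R\\N\end{bmatrix}^{-1}$ and $H=LG$. Then

$$RX=I,\quad RG=0,\quad NX=0,\quad NG=I,\quad XR+GN=I. \tag{6}$$

Choosing $u_t$ is equivalent to choosing $v_t=(Nx)_t$, and $x=Xw+Gv$. Moreover $\mathcal V_\theta=H\ell^2$. By A2 and $NG=I$, we have $H^*H\succeq cI$ on the circle. Primes and hats mark the same objects for $\theta'$ and $\hat\theta$.

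Call a series *tame* if it is a matrix polynomial of degree at most $C$ divided by a scalar polynomial of degree at most $C$ with no zero in $|z|\le1+c$. For a fixed $\beta<1$ close enough to $1$, put $\|F\|_*=\sum_j\|F_j\|\beta^{-j}$. This norm is submultiplicative. Once the denominator is normalized to equal $1$ at $z=0$, the numerator is bounded by the first $C$ coefficients of the series. Hence

$$\|F\|_*\asymp\|F\|_2\asymp\max_{j\le C}\|F_j\|\qquad\text{for tame }F. \tag{7}$$

By compactness, $X$, $G$ and $H$ are tame with norms at most $C$.

**Lemma 2 (Projection):** There is a factorization $H=VO$ with $V^*V=I$ on the circle, where $V,O,O^{-1}$ are tame with norms at most $C$. Every tame $Z$ decomposes as $Z=HU+E$, where $U,E$ are tame, $HU=\Pi Z$, and

$$\|U\|_*\asymp\|\Pi Z\|_2,\qquad\|E\|_*\asymp\|(I-\Pi)Z\|_2.$$

*Proof:* Write $H=\bar H/q$ with $\bar H$ polynomial and $q$ the normalized denominator. The matrix Fejér–Riesz theorem [18] gives a polynomial $\bar O$ of no larger degree, invertible in the open disc, with $\bar O^*\bar O=\bar H^*\bar H$ on the circle. The normalization $\bar O(0)\succ0$ makes it unique and hence real.

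Its coefficients are bounded, and $|\det\bar O|\ge c$ on the circle. The same lower bound holds in the disc by the minimum modulus principle. So $\det\bar O$ has no zero in $|z|\le1+c$. Put $O=\bar O/q$ and $V=\bar H\bar O^{-1}$.

Now $\Pi Z=V\tilde Z$, where $\tilde Z_t=\sum_iV_i^\top Z_{t+i}$. The fractions with a fixed denominator $q_Z$ and numerator degree at most $n\ge\deg q_Z$ form a finite-dimensional space invariant under the backward shift. Therefore $\tilde Z$ is tame. Take $U=O^{-1}\tilde Z$ and apply (7). ∎

**Lemma 3 (Comparison of plants):** For $\theta,\theta'$ in one cell, decompose $H'=HU+E$ as in Lemma 2. Then

$$\|G'-G\|_*+\|U-I\|_*\le C\delta,\qquad\|E\|_*\le C\varepsilon.$$

After possibly exchanging $\theta$ and $\theta'$, also $\|E\|_2\ge c\varepsilon$. For all pairs in $\Theta$, $\varepsilon\le C\delta$.

*Proof:* By (6), $G'-G=XRG'=XA(P'-P)G'^u$, where $G'^u$ is the $u$-block of $G'$. So (5) and (7) give $\|G'-G\|_*\le C\delta$. Since $H(U-I)=\Pi(H'-H)$ and $E=(I-\Pi)(H'-H)$, both $U-I$ and $E$ have norm at most $C\delta$.

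From $E=(I-\Pi)\Pi'H'$ we get $\|E\|_*\le C\|(I-\Pi)\Pi'\|$. Conversely, for $v\in\ell^2$,

$$\|(I-\Pi)H'v\|_2\le\|Ev\|_2\le C\|E\|_*\|H'v\|_2.$$

Thus $\|E\|_*\asymp\|(I-\Pi)\Pi'\|$. The remaining claims within a cell follow from the identity $\varepsilon=\max\{\|(I-\Pi)\Pi'\|,\|(I-\Pi')\Pi\|\}$ [19]. A pair with no common cell has $\delta>r$ and $\varepsilon\le1$. ∎

### C. The Regulator

For the upper bound, take $\beta>\rho$, so that $\|S\|_*\le C$ for all $S\in\mathcal S_\theta$. The regulator first selects a model $\hat\theta$ and forms the residual $\hat w=\hat Rx$. The value $\hat w_t$ is available before $u_t$ is chosen. With $h=\lceil2\ln T/\ln(1/\beta)\rceil$, the regressor and the pool of experts are

$$\phi_t=(\hat w_t,\dots,\hat w_{t-h+1},\,v_t,\dots,v_{t-h+1}),$$

$$\mathcal W=\Big\{[M_0,\dots,M_{h-1},D_0,\dots,D_{h-1}]:\ \sum_j\|M_j\|\le K_1,\ \sum_j\|D_j\|\le\tfrac14\Big\}.$$

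Although $\phi_t$ contains $v_t$, the equation $v_t=W\phi_t$ has a unique solution for $W\in\mathcal W$, because $\|D_0\|\le\frac14$. Write $\|W\|_\Sigma^2=\operatorname{tr}(W\Sigma W^\top)$. The constants $K_1,\gamma,C_0$ are fixed in the proof of Theorem 2.

---

**Algorithm 1:** Self-tuning regulator for adversarial disturbances

**Init:** Set $n_0=2md+1$, $\tau=kn_0$, $t_0=\tau+2h$ and $\lambda=C_0\sqrt{1+\Phi_T}$. Set $W_{t_0}=0$, $\Sigma_{t_0-1}=I$, and $\phi_t=0$ for $t<t_0$.

**Probe:** For $t<\tau$, apply $u_t=\lambda\iota_i$ if $t=(i-1)n_0$, and $u_t=0$ otherwise.

**Select:** Call $\theta'\in\Theta$ *consistent* if $\|(R'x)_t\|\le1$ for all $t<\tau$. Choose a consistent $\hat\theta$ and a cell containing all consistent plants.

**Settle:** For $\tau\le t<t_0$, apply $v_t=0$.

**for** $t=t_0,\dots,T-1$ **do**

* Observe $y_t$, solve $v_t=W_t\phi_t$, and apply the corresponding $u_t$.
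* Set $e_t=Lx_t$, $\ \Sigma_t=\Sigma_{t-1}+\phi_t\phi_t^\top$, and $g_t=\sum_{j\ge0}\hat H_j^\top e_t\,\phi_{t-j}^\top$.
* Set $W_{t+1}=\arg\min_{W\in\mathcal W}\ \langle g_t,W\rangle+\frac\gamma2\|W-W_t\|_{\Sigma_t}^2$.

---

*Remarks:* The probe follows [13], and feedback of estimated disturbances follows [10]. The update is an online Newton step [20] preconditioned by the Gram matrix of the regressors, as in [1] and [12].

The additional ingredient is the block $(D_j)$. It makes $v_t-W_t\phi_t$ a forecast of the deviation from the oracle's input *after filtering by the unknown $U$ of Lemma 3*. The input is chosen to make this forecast zero, in the spirit of [2]. This is why $U-I$ causes no regret linear in $T$, even though $U$ need not be identified.

### D. Performance Bounds on Regret

**Lemma 4 (Coercivity):** If $R\tilde x=0$ on $[0,T)$, then $J(\tilde x)\ge c\|\tilde x\|_T^2$, and hence $J(\tilde x)\ge c\|N\tilde x\|_T^2$.

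*Proof:* Set $\tilde x_t=0$ for $t\ge T$. Then $R\tilde x$ is supported on $[T,T+d)$, and its energy is at most $C$ times the terminal penalty. Apply (4). ∎

**Lemma 5 (Regression through a filter):** Suppose that $\|e_t\|\le C$ and $\|\phi_t\|^2\le Ch$ for $t\ge t_0$. For $W\in\mathcal W$, let $b_t=(W_t-W)\phi_t$ for $t\ge t_0$, and $b_t=0$ otherwise. Then

$$2\langle e,\hat Hb\rangle_T\le\gamma\|b\|_T^2+C\ln^2T,$$

where $C$ also depends on $\gamma$ and $K_1$.

*Proof:* Let $l_t^2=\phi_t^\top\Sigma_t^{-1}\phi_t$, with $l_t=0$ for $t<t_0$, and let $\mu_t=\sum_j\beta^jl_{t-j}$. Since $l_t^2=1-\det\Sigma_{t-1}/\det\Sigma_t$,

$$\sum_t(l_t^2+\mu_t^2)\le C\ln\det\Sigma_{T-1}\le Ch\ln T\le C\ln^2T. \tag{8}$$

For $s\le t$ we have $\phi_s^\top\Sigma_t^{-1}\phi_s\le l_s^2$, so $\|g_t\|_{\Sigma_t^{-1}}\le C\mu_t$.

The optimality condition for $W_{t+1}$ gives $\gamma\|W_{t+1}-W_t\|_{\Sigma_t}\le\|g_t\|_{\Sigma_t^{-1}}$ and

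$$2\langle g_t,W_t-W\rangle\le\gamma\|W_t-W\|_{\Sigma_t}^2-\gamma\|W_{t+1}-W\|_{\Sigma_t}^2+\gamma^{-1}\|g_t\|_{\Sigma_t^{-1}}^2.$$

Also $\|W_t-W\|_{\Sigma_t}^2-\|W_t-W\|_{\Sigma_{t-1}}^2=\|b_t\|^2$. Summing and using (8),

$$2\sum_t\langle g_t,W_t-W\rangle\le\gamma\|b\|_T^2+C\ln^2T.$$

It remains to bound the difference

$$\langle e_t,(\hat Hb)_t\rangle-\langle g_t,W_t-W\rangle=\sum_{j=1}^{t-t_0}\langle\hat H_j^\top e_t,(W_{t-j}-W_t)\phi_{t-j}\rangle.$$

For $t-j\le s<t$ we have $\|(W_{s+1}-W_s)\phi_{t-j}\|\le C\mu_sl_{t-j}$. The difference is therefore at most $C\sum_j\beta^j\sum_{i=1}^j\mu_{t-i}l_{t-j}$. By Cauchy–Schwarz and (8), its sum over $t$ is at most $C\ln^2T$. ∎

**Theorem 2 (Upper bound):** Assume A1 and A2, and fix any $K$ and $\rho<1$. With suitable constants, Algorithm 1 satisfies $\mathrm{Reg}_T\le C(\ln^2T+\Phi_T)$ for every $\theta\in\Theta$ and every $w$ with $\|w_t\|\le1$.

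*Proof:* Fix $S\in\mathcal S_\theta$.

*Step 1: Accuracy of the probe.* Two consistent plants satisfy $\|((P-P')u)_t\|\le C$ for $t<\tau$. The first $n_0$ rounds bound the first $n_0$ coefficients of $(P-P')\iota_1$ by $C/\lambda$. By (5), a bound of the same order holds for its first $\tau$ coefficients. Subtracting this column and continuing with the next gives $\delta\le C_1/\lambda$, with $C_1$ independent of $C_0$.

For large $C_0$ this is at most $r$, so the required cell exists. From now on, $\delta$ and $\varepsilon$ refer to the pair $(\theta,\hat\theta)$. If $C_0\ge C_1$, then $\delta^{-2}>\Phi_T$, and the definition of $\Phi_T$ forces

$$T\varepsilon^2\le\Phi_T. \tag{9}$$

*Step 2: The oracle as an expert.* By Lemma 3, $H=\hat HU+E$ with $\|U-I\|_*\le C\delta$ and $\|E\|_*\le C\varepsilon$. Put

$$\tilde x=x-Sw,\qquad\tilde v=N\tilde x,\qquad a=U\tilde v.$$

Since $R\tilde x=0$, we have $\tilde x=G\tilde v$ and

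$$L\tilde x=\hat Ha+E\tilde v. \tag{10}$$

Substituting $w=Rx=R(\hat X\hat w+\hat Gv)$ into $a=U(v-NSw)$ gives

$$a=v-M^\star\hat w-D^\star v,\qquad M^\star=UNSR\hat X,\quad D^\star=I-U+UNSR\hat G. \tag{11}$$

The norm $\|M^\star\|_*$ is bounded independently of $C_0$, and we take such a bound as $K_1$. Since $R\hat G=R(\hat G-G)$, we have $\|D^\star\|_*\le C\delta\le\frac14$ for large $C_0$. The first $h$ coefficients of $M^\star$ and $D^\star$ thus form an expert $W\in\mathcal W$.

*Step 3: Stability.* We have $\hat w=\hat RXw+\hat R(G-\hat G)v$. The probe contributes at most $C\lambda\beta^h\le C/T$ to $\hat w_t$ for $t\ge\tau+h$. Therefore $\bar v_t=\max_{t_0\le s\le t}\|v_s\|$ obeys

$$\bar v_t\le K_1(C+C\delta\,\bar v_t)+\tfrac14\bar v_t.$$

The constant multiplying $\delta$ does not depend on $C_0$. So $\bar v_t\le C$ once $C_0$ is large, and we now fix $C_0$. It follows that

$$\|x_t\|+\|v_t\|+\|\hat w_t\|+\|a_t\|\le C(1+\lambda\beta^t)\qquad\text{for all }t. \tag{12}$$

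In particular, Lemma 5 applies, and $e=Lx$ satisfies $\|e\|_T^2\le CT$.

*Step 4: The regret.* Let $b$ be as in Lemma 5. By (11) and $v_t=W_t\phi_t$, we have $\|a_t-b_t\|\le C\lambda\beta^h\le C/T$ for $t\ge t_0$. Using (12) for $t<t_0$,

$$\|a-b\|_T^2+|\langle e,\hat H(a-b)\rangle_T|\le C(\lambda^2+\ln T). \tag{13}$$

By Lemma 4 and $\|U\|_*\le C$, there is $\gamma>0$, depending only on $\Theta$ and $L$, such that

$$J(\tilde x)\ge\gamma\|\tilde v\|_T^2+2\gamma\|a\|_T^2\ge\gamma\|\tilde v\|_T^2+\gamma\|b\|_T^2-2\gamma\|a-b\|_T^2.$$

Use this $\gamma$ in the algorithm. Now $J(x)-J(Sw)=2\langle x,\tilde x\rangle_J-J(\tilde x)$, and the terminal part of the inner product is bounded by (12). By (10) and (13),

$$J(x)-J(Sw)\le\big[2\langle e,\hat Hb\rangle_T-\gamma\|b\|_T^2\big]+\big[2\langle e,E\tilde v\rangle_T-\gamma\|\tilde v\|_T^2\big]+C(\lambda^2+\ln T).$$

The first bracket is at most $C\ln^2T$ by Lemma 5. The second is at most $\gamma^{-1}\|E\|_*^2\|e\|_T^2\le CT\varepsilon^2$. Finish with (9) and the definition of $\lambda$. ∎

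For the lower bounds, fix $\beta$ as in Section II-B and put $\rho_0=\beta$. Every oracle response used below has $\|S\|_*\le C$, and $K_0$ is the largest of these constants. The disturbances will be random and independent of the regulator. Their expected regret is therefore a lower bound on the supremum in (3).

Applying Lemma 2 to $LX$ gives a tame $U^\circ$ such that $S^\circ=X-GU^\circ$ satisfies

$$RS^\circ=I,\qquad\Pi LS^\circ=0,\qquad\|S^\circ\|_*+\|U^\circ\|_*\le C.$$

This is the optimal closed loop for white noise.

**Lemma 6 (Excess cost):** Let $x$ and $x^\star$ be adapted to a filtration $(\mathcal F_t)$, with $Rx=Rx^\star$ on $[0,T)$. Suppose that for all $t\ge0$, $\|x_t^\star\|\le C$ and

$$\mathbb E\Big[\sum_{j\ge0}H_j^\top Lx^\star_{t+j}\,\Big|\,\mathcal F_t\Big]=0. \tag{14}$$

Then

$$\mathbb E[J(x)-J(x^\star)]\ge c\,\mathbb E\|N(x-x^\star)\|_T^2-C.$$

Condition (14) holds for $x^\star=Y\xi$ if $\|Y\|_*\le C$, $\Pi LY=0$, and $\xi$ is a bounded martingale difference sequence.

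*Proof:* We may assume $\mathbb EJ(x)<\infty$. Let $\tilde v=N(x-x^\star)$ before time $T$ and zero afterwards, and put $\tilde x=G\tilde v$. Then $\tilde x=x-x^\star$ before time $T$, and $\tilde v$ is square integrable by Lemma 4.

By (14), $\sum_{t\ge0}\langle Lx_t^\star,L\tilde x_t\rangle$ has mean zero. It differs from $\langle x^\star,\tilde x\rangle_J$ by terminal and tail terms of total size at most $C\max_t\|\tilde v_t\|$. By Lemma 4,

$$\mathbb E[J(x)-J(x^\star)]\ge\mathbb E\big[c\|\tilde v\|_T^2-C\|\tilde v\|_T\big],$$

which proves the bound.

For $x^\star=Y\xi$, the coefficient of $\xi_{t-i}$ in (14) is $\sum_jH_j^\top LY_{j+i}$. It vanishes for $i\ge0$ because the columns of $z^iH$ lie in $\mathcal V_\theta$. ∎

**Theorem 3 (Price of an unknown inner factor):** Under A1 and A2, with $K\ge K_0$ and $\rho\ge\rho_0$, we have $\mathcal R_T\ge c\Phi_T-C$.

*Proof:* The argument is a two-point trade-off between cost and information, as in [5]–[7]. Here the color of the noise is chosen to make the optimal policy uninformative.

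Let the vectors $\xi_t\in\mathbb R^m$ be independent, with independent coordinates of density $\sigma^{-1}\cos^2(\pi s/2\sigma)$ on $[-\sigma,\sigma]$, for a small constant $\sigma$. Let $\mathcal F_t$ be generated by $\xi_0,\dots,\xi_t$ and the regulator's random seed.

Taking $w=\xi$ and $Y=S^\circ$ in Lemma 6 gives $\mathcal R_T\ge-C$. We may therefore assume that $\Phi_T$ exceeds any given constant. Choose $\theta,\theta'$ with

$$Q:=\min\{T\varepsilon^2,\delta^{-2}\}\ge\Phi_T/2.$$

Then $\delta$ is as small as needed, and the two plants share a cell.

*Step 1: One closed loop for both plants.* Order the pair as in Lemma 3, so that $H'=HU+E$ and $\|Ef\|_2\ge c\varepsilon$ for some unit vector $f$. With $L^+$ the pseudoinverse and $\eta$ a small constant, put

$$Y=S^\circ\pm\eta\,\frac{L^+Ef\,\iota_1^\top}{\|Ef\|_2}.$$

This series is tame with $\|Y\|_*\le C$. Since $LL^+E=E$, we have $\Pi LY=0$. On the other hand,

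$$\|\Pi'Ef\|_2\ge\frac{\langle Ef,H'f\rangle}{\|H'f\|_2}\ge c\|Ef\|_2^2.$$

So one of the two signs gives $\|\Pi'LY\|_2\ge c\eta\varepsilon$, and we choose that sign.

Let $F=RY$ and $F'=R'Y$. In the norm $\|\cdot\|_*$,

$$F=I+O(\eta),\qquad F'=R'X+O(\delta+\eta).$$

By (6), $R'X$ has inverse $RX'$. Fix $\eta$ small enough that Neumann series bound $\|F^{-1}\|_*$ and $\|F'^{-1}\|_*$ by $C$. Drive $\theta$ by $w=F\xi$ and $\theta'$ by $w=F'\xi$. For small $\sigma$, both satisfy $\|w_t\|\le1$. Call the resulting laws $\mathbb P$ and $\mathbb P'$.

*Step 2: Deviating is costly under $\theta$.* Define the observable signals

$$\hat\xi=F^{-1}Rx,\qquad\hat v=N(x-Y\hat\xi).$$

On every trajectory $R(x-Y\hat\xi)=0$, so $x=Y\hat\xi+G\hat v$. Under $\mathbb P$ we have $\hat\xi=\xi$. Lemma 6 with the oracle $S=YF^{-1}$ gives

$$\mathbb E\,\mathrm{Reg}_T\ge c\,\mathbb E\|\hat v\|_T^2-C.$$

Let $\mathcal E=\{\|\hat v\|_T^2\le c_0Q\}$ for a small constant $c_0$. If $\mathbb P(\mathcal E)\le\frac12$, the theorem follows. Assume the contrary.

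*Step 3: Small deviations reveal little.* Under $\mathbb P'$, applying $R'$ to $x=Y\hat\xi+G\hat v$ gives

$$\hat\xi=\xi-\Delta,\qquad\Delta=F'^{-1}R'G\,\hat v.$$

The filter $R'G=R'(G-G')$ has norm $O(\delta)$. It is strictly causal, because $R'(0)=R(0)$ and $RG=0$. Given the seed, the histories of $y$ and $\hat\xi$ determine each other, so $\Delta_t$ is a function of $\hat\xi_0,\dots,\hat\xi_{t-1}$.

Let $\bar\Delta_t=\Delta_t$ if $\sum_{s<t}\|\hat v_s\|^2\le c_0Q$, and $\bar\Delta_t=0$ otherwise. Let $\bar{\mathbb P}$ be the law of $\hat\xi$ generated with these stopped shifts. It agrees with $\mathbb P'$ on $\mathcal E$. On every path,

$$\|\bar\Delta\|_T^2\le C\delta^2c_0Q\le Cc_0.$$

The density $p$ of $\xi_t$ has $\nabla\sqrt p\in L^2$. Therefore $\int\sqrt{p(s)p(s+\Delta)}\,ds\ge1-C\|\Delta\|^2$ for every vector $\Delta$. Backward induction on $t$, using $(1-a)(1-b)\ge1-a-b$, shows that the Hellinger affinity of $\mathbb P$ and $\bar{\mathbb P}$ is at least $1-Cc_0$. For small $c_0$ their total variation distance is at most $0.1$. Hence $\mathbb P'(\mathcal E)\ge0.4$.

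*Step 4: Not deviating is costly under $\theta'$.* By Lemma 2, $\Pi'LY=H'U'$ with $U'$ tame and $c\varepsilon\le\|U'\|_*\le C$. Put $Y'=Y-G'U'$. Then $R'Y'=F'$ and $\Pi'LY'=0$, so Lemma 6 applies with the oracle $Y'F'^{-1}$. The relevant deviation is

$$N(x-Y'\xi)=U'\xi+\hat v-NY\Delta.$$

By (7), the quadratic form $\|U'\xi\|_T^2$ has mean at least $cT\|U'\|_*^2$. Its variance is at most $CT\|U'\|_*^4$. By Chebyshev's inequality, it exceeds $c_2T\varepsilon^2$ with probability at least $0.9$, where $c_2$ is independent of $c_0$.

On $\mathcal E$ we have $\|\hat v-NY\Delta\|_T^2\le Cc_0T\varepsilon^2$. For small $c_0$, the squared deviation thus exceeds $c_2T\varepsilon^2/4$ with probability at least $0.3$. The expected regret under $\theta'$ is at least $cQ-C$. ∎

**Theorem 4 (Price of an unknown disturbance):** Under A1–A3, with $K\ge K_0$ and $\rho\ge\rho_0$, we have $\mathcal R_T\ge c\ln^2T$, even if the plant is revealed.

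*Proof:* Take $\theta$ and a unit vector $f$ from A3, and let $\kappa_i=\sum_jV_j^\top LS^\circ_{j-i}f$. These vectors vanish for $i\le0$ and satisfy $\|\kappa_i\|\le C\beta^i$. If all of them vanished, then $z^iLS^\circ f\perp\mathcal V_\theta$ for every $i\ge0$. The trajectory $z^iS^\circ f$ would attain the minimum in A3, with a value independent of $i$. Hence $\kappa_{i_0}\ne0$ for some $i_0\ge1$.

*Step 1: Reduction to estimation.* Let $n=\lfloor\ln T/(8\ln(1/\beta))\rfloor$. Draw $\alpha\in\mathbb R^n$ with independent coordinates from the cosine-squared density on $[-T^{-1/4},T^{-1/4}]$. Set $w_t=s_tf$, where $s_t\in\{\pm1\}$ and

$$\mathbb E[s_t\mid\mathcal F_{t-1}]=\alpha^\top\chi_t,\qquad\chi_t=(s_{t-1},\dots,s_{t-n}).$$

Here $\mathcal F_t$ is generated by $\alpha$, the seed and $s_0,\dots,s_t$. Define

$$\psi_t=\sum_{i\ge1}\kappa_i\,\mathbb E[s_{t+i}\mid\mathcal F_t],\qquad x^\star=S^\circ w-GO^{-1}\psi.$$

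The signal $\psi$ is a time-invariant filter of $s=f^\top w$, with length $n$ and absolute coefficient sum $O(\|\alpha\|_1)$. Since $\beta^{-n}\|\alpha\|_1\le nT^{-1/8}$, we have $x^\star=Sw$ with $RS=I$ and $\|S\|_*\le C$.

The sum $\sum_jV_j^\top Lx^\star_{t+j}=\sum_i\kappa_is_{t+i}-\psi_t$ has conditional mean zero given $\mathcal F_t$. Together with $H=VO$, this gives (14). By Lemma 6,

$$\mathbb E\,\mathrm{Reg}_T\ge c\,\mathbb E\|\hat\psi-\psi\|_T^2-C,\qquad\hat\psi=ON(S^\circ w-x). \tag{15}$$

The estimate $\hat\psi_t$ depends only on the seed and $s_0,\dots,s_t$. Keep one coordinate in which $\kappa_{i_0}\ne0$, so that $\psi$, $\hat\psi$ and $\kappa$ are scalar.

*Step 2: A van Trees inequality [21].* Fix $t\ge\sqrt T$. With $p_0$ the prior density, the score of the joint law of $(\alpha,s_0,\dots,s_t)$ is

$$\Lambda_t=\nabla\ln p_0(\alpha)+\sum_{i\le t}\frac{s_i\chi_i}{1+s_i\alpha^\top\chi_i}.$$

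Define $\nu\in\mathbb R^n$ by $\nu_j=s_{t+i_0-j}$ for $j\ge i_0$, and $\nu_j=0$ otherwise. Integration by parts in $\alpha$, followed by Cauchy–Schwarz, gives

$$\mathbb E(\hat\psi_t-\psi_t)^2\ge\frac{(\mathbb E\,\nu^\top\nabla_\alpha\psi_t)^2}{\mathbb E(\nu^\top\Lambda_t)^2}. \tag{16}$$

*Step 3: Evaluating the bound.* The conditional means $\bar s_i=\mathbb E[s_{t+i}\mid\mathcal F_t]$ obey $\bar s_i=\sum_j\alpha_j\bar s_{i-j}$ and $|\bar s_i|\le\|\alpha\|_1$ for $i\ge1$. Differentiating the recursion yields

$$\partial\psi_t/\partial\alpha_j=\sum_{i=1}^j\kappa_is_{t+i-j}+O(\|\alpha\|_1).$$

Products of distinct signs have mean $O(\|\alpha\|_1)=o(1)$. So the numerator of (16) is at least $cn^2$.

For the denominator, first note that $|\nu^\top(\Lambda_t-\Lambda_{t-n})|\le2n^2$. Next, split each nonzero coordinate of $\nu$ into its one-step conditional mean and a martingale difference. The means form a vector of norm at most $\sqrt n\|\alpha\|_1\le1$. The differences occur at distinct times after $t-n$ and have variance at most $1$. Since the increments of the score are also martingale differences,

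$$\mathbb E(\nu^\top\Lambda_{t-n})^2\le4\,\mathbb E\|\Lambda_{t-n}\|^2\le Cn(\sqrt T+t).$$

The denominator is therefore at most $Cnt$, and (16) is at least $cn/t$. Summing over $\sqrt T\le t<T$ in (15) completes the proof. ∎

*Remarks:* Theorem 2 holds for each disturbance sequence, so it also covers disturbances chosen in reaction to the regulator. By (12), it remains true without the terminal penalty. The lower bounds need that penalty only for Lemma 4, so they too hold without it when $L$ has full column rank.

## III. Use Cases

In this section $K\ge K_0$ and $\rho\in[\rho_0,1)$.

### A. A Dichotomy for Connected Uncertainty

**Corollary 1:** Assume A1–A3, and suppose that any two points of $\Theta$ are joined within $\Theta$ by a path of finite length, as in a convex set. If $\mathcal V_\theta$ is the same for all $\theta$, then $\mathcal R_T\asymp\ln^2T$. Otherwise $\mathcal R_T\asymp\sqrt T$.

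*Proof:* In the first case $\Phi_T=0$. In general, $\varepsilon\le C\delta$ gives $\Phi_T\le C\sqrt T$.

Suppose that $\varepsilon(\theta,\theta')=\varepsilon_0>0$. Cut a path joining these plants into $n=\lceil T^{1/4}\rceil$ pieces of equal length. The endpoints of each piece have $\delta\le C/n$. By the triangle inequality, those of some piece have $\varepsilon\ge\varepsilon_0/n$. Hence $\Phi_T\ge c\sqrt T$. ∎

The remaining examples use the stage cost

$$\|Lx_t\|^2=y_t^\top\Gamma^{-1}y_t+u_t^\top\Omega u_t,\qquad\Gamma\succ0,\quad\Omega\succeq0. \tag{17}$$

Its first term is the inverse correlation weighted error of [1].

**Proposition 1:** For the cost (17), under A1 and A2, assumption A3 holds if $B\ne0$ for some $\theta\in\Theta$.

*Proof:* Suppose that A3 fails at $\theta$. Then $z^iS^\circ f$ is optimal for all $i$ and $f$, so $H^*LS^\circ=0$ on the circle. The range of $I-S^\circ R$ lies in that of $G$, so

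$$(S^\circ R)^*L^\top L(I-S^\circ R)=0.$$

Thus $L^\top LS^\circ R$ is Hermitian on the circle. It is also analytic on the closed disc, and hence constant. Its $y$-rows give $S^{\circ y}[A,-B]=[I,0]$, where $S^{\circ y}$ is the $y$-block of $S^\circ$. This forces $B=0$. ∎

### B. Minimum Variance Regulation of Single and Multiple Series

**Corollary 2:** Let $\Omega=0$ and $k=m$. Let $\Theta$ be any compact set of plants with $B=z^{j}\bar B$, where $j\ge1$ is a common delay and $\det\bar B(z)\ne0$ for $|z|\le1$. Then $\mathcal R_T\asymp\ln^2T$, and the rate is attained with inputs and outputs bounded uniformly in $T$.

*Proof:* A1 and A2 are immediate, and A3 follows from Proposition 1. For $y\in\ell^2$, the input $B^{-1}Ay$ belongs to $\ell^2$ exactly when $y\in z^j\ell^2$. So $\mathcal V_\theta=z^j\ell^2$ for all $\theta$, and $\Phi_T=0$. Apply Theorem 1 and (12). ∎

The poles, the zeros and the gain matrix may all be unknown here. The regret nevertheless has the same order as for a known plant.

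For a single series ($m=k=1$, $\Omega=0$) satisfying A1 and A2, $\mathcal V_\theta$ consists of the series that vanish, with multiplicity, at the zeros of $B$ in $|z|<1$. On a convex $\Theta$, the regret is therefore polylogarithmic if and only if the delay and the non-minimum-phase zeros are known exactly.

### C. Regulation with an Input Penalty

If $\Omega\succ0$, then $\mathcal V_\theta$ determines $G\ell^2$, and hence the transfer function $A^{-1}B$. By Corollary 1, every compact convex set of stabilizable plants on which the transfer function varies has $\mathcal R_T\asymp\sqrt T$.

For example, take $y_t=ay_{t-1}+u_{t-1}+w_t$ with $a$ in any compact interval of positive length. The regret has order $\sqrt T$, although it is polylogarithmic under white Gaussian noise [6]. Knowledge of the input matrix thus does not improve the rate against adversarial disturbances.

### D. Intermediate Rates

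Every exponent in $(0,\frac12]$ occurs for some compact $\Theta$. Take a single series with cost $y_t^2$, $A=1$ and $B=bz(\zeta-z)$. For a real $p\ge1$, let

$$b=1+\sum_{i\ge1}\omega_i3^{-i},\qquad\zeta=\tfrac14+\sum_{i\ge1}\omega_i3^{-pi},\qquad\omega\in\{0,1\}^{\mathbb N}.$$

The orthogonal complement of $\mathcal V_\theta$ is spanned by $1$ and $z/(1-\zeta z)$, so $\varepsilon=|\zeta-\zeta'|/(1-\zeta\zeta')$. If $\omega$ and $\omega'$ first differ at index $i$, then $\delta\asymp3^{-i}$ and $\varepsilon\asymp3^{-pi}$. Theorem 1 gives $\mathcal R_T\asymp T^{1/(p+1)}$.

## IV. Conclusion

Under A1–A3, the minimax regret of quadratic regulation against bounded adversarial disturbances has two parts. The term $\ln^2T$ pays for not knowing the disturbance. The term $\Phi_T$ pays for not knowing the inner factor of the plant. All other uncertainty about the plant is absorbed by a short probe and an online regression, with no change in the rate. This identifies the control problems in this class to which a forecasting guarantee of the kind sought in [1] extends.

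Three questions remain open: the sharp dependence of the constants on dimension, plants with invariant zeros on the unit circle, and plants that vary in time.

## References

[1] M. Jin and C. J. Spanos, "BRIEF: Bayesian regression of infinite expert forecasters for single and multiple time series prediction," in IEEE Conference on Decision and Control, 2015.

[2] K. J. Åström and B. Wittenmark, "On self tuning regulators," Automatica, vol. 9, 1973.

[3] T. L. Lai and C. Z. Wei, "Asymptotically efficient self-tuning regulators," SIAM Journal on Control and Optimization, vol. 25, 1987.

[4] L. Guo, "Convergence and logarithm laws of self-tuning regulators," Automatica, vol. 31, 1995.

[5] M. Simchowitz and D. J. Foster, "Naive exploration is optimal for online LQR," in ICML, 2020.

[6] A. Cassel, A. Cohen, and T. Koren, "Logarithmic regret for learning linear quadratic regulators efficiently," in ICML, 2020.

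[7] I. Ziemann and H. Sandberg, "Regret lower bounds for learning linear quadratic Gaussian systems," arXiv:2201.01680, 2022.

[8] L. Vignola, M. Zeilinger, and B. D. Lee, "Polylogarithmic regret via certainty equivalence in degenerate LQR," arXiv:2611.21927, 2026.

[9] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, and K. Singh, "Online control with adversarial disturbances," in ICML, 2019.

[10] M. Simchowitz, K. Singh, and E. Hazan, "Improper learning for non-stochastic control," in COLT, 2020.

[11] D. J. Foster and M. Simchowitz, "Logarithmic regret for adversarial online control," in ICML, 2020.

[12] M. Simchowitz, "Making non-stochastic control (almost) as easy as stochastic," in NeurIPS, 2020.

[13] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," in COLT, 2021.

[14] C.-F. Pai and Y. Zheng, "Online nonstochastic prediction: Logarithmic regret via predictive online least squares," arXiv:2605.04364, 2026.

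[15] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," Annals of Statistics, vol. 19, 1991.

[16] T. T. Georgiou and M. C. Smith, "Optimal robustness in the gap metric," IEEE Transactions on Automatic Control, vol. 35, 1990.

[17] T. Kailath, Linear Systems. Prentice-Hall, 1980.

[18] M. A. Dritschel and J. Rovnyak, "The operator Fejér–Riesz theorem," in A Glimpse at Hilbert Space Operators. Birkhäuser, 2010.

[19] N. I. Akhiezer and I. M. Glazman, Theory of Linear Operators in Hilbert Space. Dover, 1993.

[20] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," Machine Learning, vol. 69, 2007.

[21] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," Bernoulli, vol. 1, 1995.
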